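\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}
\def\cP{{\mathcal{P}}}
\def\cG{{\mathcal{G}}}
\def\RR{{\mathbb{R}}}
\def\CC{{\mathbb{C}}}
\def\EE{{\mathbb{E}}}
\def\bS{{\mathbb{S}}}
\def\Kopt{K^{\Pi,z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{Optimal determinantal sampling designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
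\maketitle

\begin{abstract}
Loonis and Mary constructed a fixed size determinantal sampling design with arbitrary prescribed first order inclusion probabilities, and asked which determinantal design gives a linear estimator its smallest variance. We construct that design for one auxiliary variable. Although the problem is not convex, the optimal kernel is obtained by semidefinite programming. When the weighted variable takes distinct positive values, the optimal design is unique, it has fixed size whenever the inclusion probabilities add up to an integer, and it remains optimal among all strongly Rayleigh designs. For generic inclusion probabilities it selects every sample of the prescribed size with positive probability, and its variance is strictly smaller than that of the design of Loonis and Mary.
\end{abstract}

\section{Introduction}

In a survey, the first order inclusion probabilities $\Pi_k$ of the units of a population $U$ are usually fixed in advance. Many sampling designs respect them. One way to choose among these is to take a known auxiliary variable $y$ and weights $w_k$, and to make the variance of
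\[
\hat t=\sum_{k\in\bS}z_k,\qquad z_k=w_ky_k,
\]
as small as possible. Here $\bS$ is the random sample, and $w_k=1/\Pi_k$ gives the Horvitz-Thompson estimator.

Determinantal designs suit this purpose, since their inclusion probabilities of all orders are minors of one matrix. The main construction of \citet[Theorem 5.2]{LM} associates with each vector $\Pi$ of integer sum a real projection $P^{\Pi}$ of diagonal $\Pi$, hence a fixed size determinantal design. Applied to a population sorted by $z$, it serves there as an empirical solution to the non-convex problem of minimizing the variance over all kernels of diagonal $\Pi$ (their Problem 6.1). That article solves the problem when $\sum_k\Pi_k\le1$ and characterizes the case of zero variance. It leaves open the description of the solutions in general, and whether they are projections when $\sum_k\Pi_k$ is an integer.

Since then, \citet{L23} has parametrized all kernels of given diagonal, following \citet{FMPS}, and has put forward a conjecture that relates the minimal variance to $P^\Pi$. In applications the kernel is optimized numerically \citep{L25}. For the minimization over all sampling designs, \citet{HET} propose a genetic algorithm that carries no guarantee of optimality. To our knowledge, the optimal determinantal design has so far been identified only for an average size at most one and in stratified situations.

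In this article we replace $P^\Pi$ by a kernel $\Kopt$ that solves the problem for one auxiliary variable (Theorem \ref{thMain} and Corollary \ref{corGeneric}). For any $\Pi$, and any $z$ with distinct positive values:
\begin{itemize}
\item like $P^\Pi$, it is real, has diagonal $\Pi$, and is a projection when $n=\sum_k\Pi_k$ is an integer;
\item it defines the only determinantal design of minimal variance;
\item no strongly Rayleigh design with the same inclusion probabilities has a smaller variance;
\item it is given by at most $\lceil n\rceil$ semidefinite programs, and generically by a single one;
\item for integer $2\le n\le N-2$ and generic $\Pi$, it is strictly better than $P^\Pi$, and all its joint inclusion probabilities are positive.
\end{itemize}
The case of several auxiliary variables is not treated.

Section \ref{secDef} expresses the variance through a spectrum. Section \ref{secCons} constructs $\Kopt$ as the kernel that maximizes the largest term of this spectrum, and states the main theorem. Section \ref{secOpt} proves that the same kernel maximizes the sum of the $j$ largest terms for every $j$. Section \ref{secEx} gives further properties and compares $\Kopt$ with $P^\Pi$.

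\section{Definitions and general properties}\label{secDef}

\subsection{Definitions}

Let $U=\{1,\dots,N\}$. Unless otherwise stated, we assume that
\[
0<\Pi_k<1\ \text{ for all }k,\qquad z_1,\dots,z_N\ \text{ are positive and distinct}.
\]
Ties and arbitrary signs are covered by Corollary \ref{corTies}. We set $n=\sum_k\Pi_k$, which need not be an integer. We call $\Pi$ \textit{indecomposable} if no nonempty proper subset of $U$ has an integer sum of inclusion probabilities. This holds for almost every $\Pi$ of given sum, and for $\Pi_k=n/N$ when $n$ and $N$ are coprime integers.

We write $D_x$ for the diagonal matrix of diagonal $x$, $Z=D_z$, $J$ for the matrix of ones, $A^*$ for the conjugate transpose, $[A,B]=AB-BA$ and $\langle A,B\rangle=\tr(A^*B)$. A scalar stands for the corresponding multiple of the identity, and $A\le B$ means that $B-A$ is positive semidefinite. For two real vectors with the same length and the same sum, $\mu\prec\mu'$ means that for every $j$ the sum of the $j$ largest terms of $\mu$ is at most that of $\mu'$. In that case $\sum\mu_j^2\le\sum\mu_j'^2$, with equality only if $\mu$ is a permutation of $\mu'$.

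For a Hermitian matrix $0\le K\le 1$, the determinantal sampling design $DSD(K)$ is defined by $pr(s\subseteq\bS)=\det(K_{|s})$ for all $s\subseteq U$. Its size $\sharp\bS$ is distributed as a sum of independent Bernoulli variables whose parameters are the eigenvalues of $K$ \citep[Theorem 7]{HKPV}. The kernels that respect $\Pi$ form the compact set
\[
\Theta=\{K=K^*\ :\ 0\le K\le 1,\ K_{kk}=\Pi_k\text{ for all }k\}.
\]
The kernels $K$ and $DKD^*$, with $D$ diagonal and unitary, define the same design. We call them \textit{equivalent}. We shall use the Schur-Horn theorem \citep{Horn}: the diagonals of the Hermitian matrices of spectrum $\lambda$ are exactly the vectors $d\prec\lambda$. In particular, $\Theta$ contains projections when $n$ is an integer.

\begin{definition}[Strongly Rayleigh design]
A sampling design is strongly Rayleigh if its generating polynomial $G(\zeta)=\EE\prod_{k\in\bS}\zeta_k$ does not vanish when all the $\zeta_k$ have positive imaginary part.
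\end{definition}

Determinantal designs are strongly Rayleigh \citep[Proposition 3.5]{BBL}. So are conditional Poisson, Sampford and ordered pivotal sampling \citep{BJ}.

\subsection{Spectrum and variance}

The next proposition shows that real kernels are sufficient as long as one variable is involved. It rests on the theorem of \citet{HV}, in the form given by \citet{LPR}. The use of that theorem for stable polynomials goes back to \citet{BB}.

\begin{theorem}[Helton-Vinnikov]\label{thHV}
Let $f(x,s,t)$ be a real homogeneous polynomial of degree $N$ with $f(1,0,0)=1$. Suppose that $x\mapsto f(x,s,t)$ has only real roots for all real $s,t$. Then $f=\det(x+sR+tK)$ for some real symmetric $N\times N$ matrices $R$ and $K$.
\end{theorem}

\begin{proposition}[Reduction to real kernels]\label{propReal}
Let $\cP$ be a strongly Rayleigh design with first order inclusion probabilities $\Pi$. There is a real $K\in\Theta$ such that, for all $t$,
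\begin{equation}\label{eqSpec}
\EE\prod_{k\in\bS}(1+tz_k)=\det(1+tZK).
\end{equation}
If $\cP$ has fixed size, $K$ can be taken to be a projection.
\end{proposition}

\begin{proof}
Set $f(x,s,t)=\EE\prod_{k\in U}(x+s/z_k+t1_{\{k\in\bS\}})$. For real $s,t$ and non-real $x$,
\[
f(x,s,t)=G(\zeta)\prod_{k\in U}(x+s/z_k),\qquad \zeta_k=1+\frac{t}{x+s/z_k}.
\]
The $\zeta_k$ are all equal to $1$, or all in the upper half-plane, or all in the lower half-plane. Since $G$ has real coefficients, $f(x,s,t)\ne0$. Theorem \ref{thHV} thus gives $f=\det(x+sR+tK)$.

Taking $t=0$ shows that $R$ has eigenvalues $1/z_k$, so we may assume $R=Z^{-1}$ after an orthogonal change of basis. The coefficient of $t$ gives
\[
\sum_k(K_{kk}-\Pi_k)\prod_{l\ne k}(x+s/z_l)=0,
\]
hence $K_{kk}=\Pi_k$ because the $z_k$ are distinct. Next,
$\det(x-K)=\EE[x^{N-\sharp\bS}(x-1)^{\sharp\bS}]$
has no real root outside $[0,1]$, and has only the roots $0$ and $1$ if the size is fixed. Finally $x=0$, $s=1$ gives \eqref{eqSpec}.
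\end{proof}

The left side of \eqref{eqSpec} can therefore be written $\prod_{j=1}^N(1+t\mu_j)$ with $\mu_j\ge0$. We call $\mu(\cP)=(\mu_j)$ the \textit{spectrum} of $\cP$. For any $K\in\Theta$, expansion in principal minors shows that $DSD(K)$ satisfies \eqref{eqSpec} with its own kernel. Its spectrum $\mu(K)$ thus consists of the eigenvalues of $Z^{1/2}KZ^{1/2}$, the largest of which we denote by $\mu_{\max}(K)$.

Let $\pi_{kl}$ be the joint inclusion probabilities. The coefficients of $t$ and $t^2$ give $\sum_j\mu_j=\sum_k\Pi_kz_k$ and $\sum_{i<j}\mu_i\mu_j=\sum_{k<l}\pi_{kl}z_kz_l$. Consequently
\begin{equation}\label{eqVar}
\var_{\cP}(\hat t)=\sum_{k\in U}\Pi_kz_k^2-\sum_j\mu_j^2 .
\end{equation}

\section{Constructing the optimal design}\label{secCons}

\subsection{A semidefinite program}

We first maximize $\mu_{\max}$ over $\Theta$. This is again the maximization of a convex function, but a diagonal change of variables makes it linear.

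\begin{problem}\label{probSDP}
Maximize $\sum_{k,l}A_{kl}$ over the vectors $p\in\RR^N$ and the Hermitian matrices $A$ such that
\[
0\le A\le D_p,\qquad A_{kk}=\Pi_kp_k\ \ (k\in U),\qquad \sum_{k\in U}p_k/z_k=1 .
\]
\end{problem}

Indeed, $\mu_{\max}(K)$ is the maximum of $\gamma^*K\gamma$ under the constraint $\gamma^*Z^{-1}\gamma=1$. A pair $(K,\gamma)$ yields the feasible point
\begin{equation}\label{eqChange}
p_k=|\gamma_k|^2,\qquad A=D_\gamma^*KD_\gamma ,
\end{equation}
whose value is $\gamma^*K\gamma$. Every feasible point arises in this way: take $\gamma_k=\sqrt{p_k}$, define $K$ by \eqref{eqChange} on the support of $p$, and complete it by a diagonal block. The value of Problem \ref{probSDP} is therefore $\bar\mu=\max_{K\in\Theta}\mu_{\max}(K)$, and it is attained.

A \textit{certificate of level $\mu$} is a feasible point of the dual program. It consists of a vector $d\in\RR^N$ and two real positive semidefinite matrices $X,X'$ such that
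\begin{equation}\label{eqCert}
X-X'=J-D_d,\qquad X_{kk}+d_k\Pi_k=\mu/z_k\quad(k\in U).
\end{equation}
For every feasible $(p,A)$ it gives
\begin{equation}\label{eqGap}
\mu-\sum_{k,l}A_{kl}=\tr\big(X(D_p-A)\big)+\tr(X'A)\ge0 .
\end{equation}
Problem \ref{probSDP} is strictly feasible (take $p>0$ and $A=D_\Pi D_p$). By the duality theorem of semidefinite programming \citep{VB}, the dual optimum is attained and equals $\bar\mu$. Taking real parts, we obtain a certificate of level $\bar\mu$.

\begin{proposition}[Solution of the program]\label{propSDP}
Problem \ref{probSDP} has a unique solution $(p,A)$. Let $U_1=\{k:p_k>0\}$ and $K_1=(A_{kl}/\sqrt{p_kp_l})_{k,l\in U_1}$.
\begin{enumerate}
\item $K_1$ is real, its diagonal is $(\Pi_k)_{k\in U_1}$, and $0\le K_1\le1$. Counting multiplicities, it has at most one eigenvalue in $(0,1)$, and it has none if $U_1\ne U$.
\item If $K\in\Theta$ and $\mu_{\max}(K)=\bar\mu$, then $K$ is equivalent to a block diagonal matrix $K_1\oplus K'$, with $K'$ indexed by $U\setminus U_1$.
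\item If $K_1$ is a projection of rank $r$, every subset of $U_1$ of size $r$ has positive probability under $DSD(K_1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a certificate of level $\bar\mu$ and let $(p,A)$ be any solution. By \eqref{eqGap},
\begin{equation}\label{eqSlack}
X(D_p-A)=0,\qquad X'A=0,
\end{equation}
so that $XD_p=(J-D_d)A$. Reading first the diagonal entries of this identity, then all its entries, we get
\begin{equation}\label{eqRows}
\sum_jA_{jl}=\frac{\bar\mu}{z_l}\,p_l,\qquad d_kA_{kl}=\Big(\frac{\bar\mu}{z_l}-X_{kl}\Big)p_l\qquad(k,l\in U).
\end{equation}
Set $\tau_k=d_kp_k$. Multiply the second identity by $p_k$, and subtract the conjugate of the same relation with $k$ and $l$ exchanged:
\[
(\tau_k-\tau_l)A_{kl}=\bar\mu\,p_kp_l\,\frac{z_k-z_l}{z_kz_l}.
\]
Hence the $\tau_k$, $k\in U_1$, are distinct, and the $A_{kl}$, $k,l\in U_1$, are real and nonzero.

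\textit{Uniqueness.} The solutions form a convex set, so we may choose $(p,A)$ whose support $U_1$ contains the support of every other solution $(p',A')$. By \eqref{eqRows}, $A'_{kl}=A_{kl}p'_l/p_l$ for all $k,l\in U_1$ with $d_k\ne0$. At most one $k\in U_1$ has $d_k=0$, and the column sums in \eqref{eqRows} extend the equality to that row. As $A'$ is Hermitian, $p'_l/p_l$ does not depend on $l$. The normalization gives $p'=p$, and then $A'=A$.

\textit{Points 1 and 3.} On $U_1$, set $\gamma_k=\sqrt{p_k}$ and
\[
H=\gamma\gamma^T-D_\tau=D_\gamma(X-X')_{|U_1}D_\gamma .
\]
By \eqref{eqSlack}, $HK_1=D_\gamma X_{|U_1}D_\gamma$. This matrix is symmetric, so $H$ commutes with $K_1$.

Suppose that $H\eta=h\eta$ with $\eta\ne0$, that is $(\tau_k+h)\eta_k=(\gamma^T\eta)\gamma_k$. If $\gamma^T\eta$ were zero, $\eta$ would have exactly one nonzero coordinate, which contradicts $\gamma^T\eta=0$. Thus
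\begin{equation}\label{eqCauchy}
\gamma^T\eta\ne0,\qquad \eta\text{ is proportional to }\big(\gamma_k/(\tau_k+h)\big)_{k\in U_1}.
\end{equation}
In particular the eigenvalues of $H$ are simple.

Now let $\eta$ be an eigenvector of $K_1$ whose eigenvalue lies in $(0,1)$. The vector $\xi=D_\gamma\eta$, extended by zero to $U$, belongs to the ranges of both $A$ and $D_p-A$. By \eqref{eqSlack}, $(J-D_d)\xi=0$. The rows in $U_1$ give $H\eta=0$, so $\eta$ is unique up to a scalar. A row outside $U_1$ would give $\gamma^T\eta=0$, contradicting \eqref{eqCauchy}. The other assertions of point 1 follow from the constraints.

If $K_1$ is a projection of rank $r$, then $K_1=VV^T$, where the $r$ columns of $V$ are of the form \eqref{eqCauchy} with distinct values of $h$. The probability of a sample of size $r$ is the square of an $r\times r$ minor of $V$. Up to nonzero factors this minor is a Cauchy determinant, so it does not vanish. This proves point 3.

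\textit{Point 2.} Choose $\gamma$ with $\gamma^*Z^{-1}\gamma=1$ and $\gamma^*K\gamma=\bar\mu$. Replacing $K$ by an equivalent kernel, we may assume $\gamma\ge0$. Then \eqref{eqChange} is the solution, so $K_{|U_1}=K_1$. If $U_1\ne U$, the block $B=(K_{kl})_{k\in U_1,l\notin U_1}$ satisfies $BB^*\le K_1-K_1^2=0$, because $K^2\le K$.
\end{proof}

\subsection{Effective construction}

\begin{algo}\label{algo}
Starting from the whole population:
\begin{enumerate}
\item Solve Problem \ref{probSDP} and form the block $K_1$ on $U_1$.
\item If $U_1\ne U$, start again with the population $U\setminus U_1$, keeping the same $\Pi_k$ and $z_k$.
\item Return the block diagonal matrix $\Kopt$ made of the successive blocks.
\end{enumerate}
\end{algo}

Every block but the last is a nonzero projection. There are therefore at most $\lceil n\rceil$ programs to solve, and only one if $\Pi$ is indecomposable. We can now state our main result.

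\begin{theorem}[Optimal DSD with prescribed unequal probabilities]\label{thMain}
Let $\Pi\in(0,1)^N$ have sum $n$, and let $z$ have distinct positive coordinates.
\begin{enumerate}
\item $\Kopt$ is real, $DSD(\Kopt)$ has first order inclusion probabilities $\Pi$, and its samples have size $\lfloor n\rfloor$ or $\lceil n\rceil$. If $n$ is an integer, $\Kopt$ is a projection.
\item Every strongly Rayleigh design $\cP$ with first order inclusion probabilities $\Pi$, of fixed or random size, satisfies
\[
\mu(\cP)\prec\mu(\Kopt)\qquad\text{and}\qquad \var_{DSD(\Kopt)}(\hat t)\le\var_{\cP}(\hat t).
\]
\item The kernels that minimize $\var_{DSD(K)}(\hat t)$ over $\Theta$ are exactly those equivalent to $\Kopt$.
\end{enumerate}
\end{theorem}

Point 1 follows from Proposition \ref{propSDP}, since $\Kopt$ has trace $n$ and at most one eigenvalue in $(0,1)$. Points 2 and 3 are proved in Section \ref{secOpt}. The bias of $\hat t$ is the same for all these designs, so the variance may be replaced by the mean square error.

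\subsection{Rational kernels}

Let $n\ge2$ be an integer. Given distinct real numbers $\lambda_1,\dots,\lambda_{n-1}$ and nonzero real numbers $b_1,\dots,b_{n-1}$, set
\begin{equation}\label{eqg}
g(t)=t+\sum_{a=1}^{n-1}\frac{b_a^2}{\lambda_a-t},\qquad
\varepsilon(t)=\Big(\frac{b_1}{\lambda_1-t},\dots,\frac{b_{n-1}}{\lambda_{n-1}-t},1\Big)^T,\qquad \lambda=\max_a\lambda_a .
\end{equation}
Then
\begin{equation}\label{eqLoewner}
\varepsilon(s)^T\varepsilon(t)=\frac{g(s)-g(t)}{s-t}\quad(s\ne t),\qquad \varepsilon(t)^T\varepsilon(t)=g'(t).
\end{equation}
The function $g$ increases from $-\infty$ to $+\infty$ on each of the $n$ intervals delimited by the $\lambda_a$. For real $x$ the equation $g(t)=x$ thus has $n$ distinct real solutions, and the corresponding vectors $\varepsilon(t)$ form an orthogonal basis of $\RR^n$. We denote the canonical basis of $\RR^n$ by $\delta_1,\dots,\delta_n$.

\begin{definition}[Rational kernel]\label{defRat}
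A projection $K\in\Theta$ is rational if there are functions \eqref{eqg} and real numbers $u_k,t_k$ $(k\in U)$ such that:
\begin{enumerate}
\item $g(t_k)=z_k$ for all $k$;
\item the matrix $V$ of rows $u_k\varepsilon(t_k)^T$ has orthonormal columns, and $K=VV^T$;
\item at least $N-n+1$ of the $t_k$ are larger than $\lambda$.
\end{enumerate}
\end{definition}

By \eqref{eqLoewner}, a rational kernel is a rescaled Loewner matrix:
\begin{equation}\label{eqClosed}
K_{kl}=u_ku_l\,\frac{z_k-z_l}{t_k-t_l}\quad(k\ne l),\qquad u_k^2=\frac{\Pi_k}{g'(t_k)}>0 .
\end{equation}

\begin{proposition}\label{propRat}
A rational kernel is equivalent to $\Kopt$.
\end{proposition}

\begin{proof}
Let $T=\diag(t_1,\dots,t_N)$, and note that $u=V\delta_n$. Let $s_1<\dots<s_n$ be the zeros of $g$. The vectors $\eta_i=V\varepsilon(s_i)$ form an orthogonal basis of the range of $K$, and \eqref{eqLoewner} gives
\[
(T-s_i)\eta_i=Zu .
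\]
For $i\ne j$ it follows that $\eta_j^TZu=\eta_j^TT\eta_i=\eta_i^TZu$. Call this common value $\mu$. Since $\varepsilon(s_i)^T\delta_n=1$ for all $i$, we get $V^TZu=\mu\delta_n$. Hence $\mu=u^TZu>0$ and $KZu=\mu u$.

Set $\gamma=Zu/\sqrt\mu$. This vector has no zero coordinate, and
\begin{equation}\label{eqGamma}
\gamma^TZ^{-1}\gamma=1,\qquad K\gamma=\mu Z^{-1}\gamma,\qquad \gamma\gamma^T\eta_i=Zu .
\end{equation}
The symmetric matrix $H=\gamma\gamma^T+s_n-T$ satisfies $H\eta_i=(s_n-s_i)\eta_i$. It therefore commutes with $K$, and $HK\ge0$.

If $t_k>\lambda$, then $t_k>s_n$ because $g(t_k)>0$. So $H$ is negative definite on the space of vectors that are supported by $\{k:t_k>\lambda\}$ and orthogonal to $\gamma$. This space has dimension at least $N-n$. Thus $H$ has at least $N-n$ negative eigenvalues, and they must be those of its restriction to $\ker K$. Hence $H(K-1)\ge0$.

Now set
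\[
X=D_\gamma^{-1}HKD_\gamma^{-1},\qquad X'=D_\gamma^{-1}H(K-1)D_\gamma^{-1},\qquad d_k=(t_k-s_n)/\gamma_k^2 .
\]
Then $X-X'=J-D_d$, and $X_{kk}+d_k\Pi_k=(K\gamma)_k/\gamma_k=\mu/z_k$. This is a certificate of level $\mu$. As $\gamma^TK\gamma=\mu$ by \eqref{eqGamma}, the point \eqref{eqChange} is the solution of Problem \ref{probSDP}. Its support is $U$, so $\Kopt$ is obtained by conjugating $K$ by the diagonal matrix of the signs of the $\gamma_k$.
\end{proof}

\section{Optimality}\label{secOpt}

In Subsections \ref{subCond} to \ref{subCurve}, $n\ge2$ is an integer and $\Pi$ is indecomposable. For a projection $K\in\Theta$, let $\mu_1(K)\le\dots\le\mu_n(K)$ be the nonzero terms of its spectrum. They are the eigenvalues of the compression of $Z$ to the range of $K$.

Fix real numbers $c_1<\dots<c_n$, set $C=D_c$, and choose $K$ that maximizes $\sum_ac_a\mu_a(K)$ among the projections of $\Theta$, complex ones included. By Proposition \ref{propReal} we may take $K$ real. We shall prove that $K$ is rational, and hence does not depend on $c$ up to equivalence.

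The idea is as follows. The Lagrange multipliers define a pencil of $n\times n$ matrices. The second order condition forces the eigenvalues of this pencil to cross so often that its characteristic curve has genus zero. Some of the objects involved are familiar in integrable systems. The matrix $L(x)$ below is the Lax matrix of the classical Gaudin model, and the relation between commuting linear pencils, eigenvalue crossings and eigenvectors of Cauchy type is studied by \citet{OWY}. No result from that theory is needed.

\subsection{First and second order conditions}\label{subCond}

Let the columns of $V$ and $V'$ be real orthonormal bases of the range and of the kernel of $K$. Set
\[
M=V^TZV,\qquad B=V^TZV',\qquad M'=V'^TZV' .
\]
We choose $V$ so that $M=\diag(\mu_1,\dots,\mu_n)$, where $\mu_a=\mu_a(K)$. The eigenvectors of $Z$ are multiples of coordinate vectors, and $0<K_{kk}<1$. Therefore
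\begin{equation}\label{eqNoEig}
\text{no eigenvector of $Z$ lies in the range or in the kernel of $K$.}
\end{equation}

\begin{lemma}[Optimality conditions]\label{lemCond}
There are a real diagonal $N\times N$ matrix $E$ and a real symmetric $n\times n$ matrix $\Lambda$ with the following property. The self-adjoint operator $\cG(Y)=EY-ZYC+Y\Lambda$ on $N\times n$ matrices satisfies $\cG(V)=0$, and
\begin{equation}\label{eqSecond}
\langle Y,\cG(Y)\rangle\ge0\quad\text{for every real $Y$ such that $V^TY$ is symmetric.}
\end{equation}
\end{lemma}

\begin{proof}
For a unitary matrix $Q$, set $f(Q)=\tr(CV^TQ^*ZQV)$. We have $f(Q)\le\sum_ac_a\mu_a(QKQ^*)$, with equality at $Q=1$. Hence $Q=1$ maximizes $f$ under the constraint $\diag(QKQ^*)=\Pi$.

Along $Q=e^{is\Omega}$, with $\Omega$ Hermitian, the derivative of the constraint is $\diag(i[\Omega,K])$. A real diagonal matrix orthogonal to all these derivatives commutes with $K$. Its level sets then split $K$ into projections, whose traces are integers, so it is scalar by indecomposability. The constraint is thus a submersion at $Q=1$ into the hyperplane of vectors of sum $n$.

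The Lagrange conditions now give a real diagonal $E$ such that $\mathcal L(Q)=f(Q)-\tr(EQKQ^*)$ is stationary at $1$, and such that the second derivative of $\mathcal L(e^{is\Omega})$ at $s=0$ is nonpositive whenever $\diag[\Omega,K]=0$. Stationarity reads $[Z,VCV^T]=[E,K]$. Multiplying by $V$ on the right gives $\cG(V)=0$, with $\Lambda=CM-V^TEV$. This matrix is symmetric because $C$ and $M$ are diagonal.

We have $\mathcal L(Q)=\tr\Lambda-\langle QV,\cG(QV)\rangle$. Since $\cG(V)=0$,
\[
\mathcal L(e^{is\Omega})=\tr\Lambda-s^2\langle\Omega V,\cG(\Omega V)\rangle+O(s^3).
\]
If $\Omega$ is real symmetric, then $[\Omega,K]$ is antisymmetric and has zero diagonal, so $\langle\Omega V,\cG(\Omega V)\rangle\ge0$. Finally, any $Y$ as in \eqref{eqSecond} equals $\Omega V$ for the real symmetric matrix $\Omega=YV^T+VY^T-V(V^TY)V^T$.
\end{proof}

Define
\[
\Phi(x)=xC-\Lambda,\qquad L(x)=V^T(x-Z)^{-1}V,\qquad W(x)=M+B(x-M')^{-1}B^T .
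\]
The Schur complement formula gives $L(x)^{-1}=x-W(x)$. For every $x$,
\begin{equation}\label{eqG}
\cG(Y)=EY+(x-Z)YC-Y\Phi(x),\qquad\text{hence}\qquad V\Phi(x)=EV+(x-Z)VC .
\end{equation}
It follows that $L(x)\Phi(x)=V^T(x-Z)^{-1}EV+C$, which is symmetric. So $\Phi(x)$ commutes with $L(x)$ and with $W(x)$.

By Rellich's theorem \citep[Section II.6]{Kato}, $\Phi(x)$ has a real orthonormal basis of eigenvectors $e_1(x),\dots,e_n(x)$, with eigenvalues $\phi_1(x),\dots,\phi_n(x)$, all analytic in $x\in\RR$. These eigenvalues are not ordered and may cross. Set $\omega_a=e_a^TWe_a$. This function is analytic outside the spectrum of $M'$.

Let $F$ consist of the eigenvalues of $Z$, those of $M'$, and the real $x$ at which $\Phi(x)$ has a multiple eigenvalue. The set $F$ is finite, because the $c_a$ are distinct and so the discriminant of $\Phi(x)$ is a nonzero polynomial. For $x\notin F$ we have $We_a=\omega_ae_a$.

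\begin{lemma}[Monotonicity]\label{lemMono}
On $\RR\setminus F$ we have $\omega_a'<0$ and, for $a\ne b$,
\begin{equation}\label{eqWronski}
(\phi_a'-\phi_b')(\omega_a-\omega_b)-(\phi_a-\phi_b)(\omega_a'-\omega_b')\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating the eigenvalues gives
\[
\phi_a'=e_a^TCe_a,\qquad \omega_a'=e_a^TW'e_a=-\|(x-M')^{-1}B^Te_a\|^2 .
\]
If $\omega_a'=0$, then $B^Te_a=0$ and $ZVe_a=\omega_aVe_a$, which contradicts \eqref{eqNoEig}.

Set $\psi_a=Ve_a+V'(x-M')^{-1}B^Te_a$. Then
\[
V^T\psi_a=e_a,\qquad \|\psi_a\|^2=1-\omega_a',\qquad (x-Z)\psi_a=(x-\omega_a)Ve_a .
\]
Apply $(x-Z)^{-1}E$ to the last identity. Since $E$ commutes with $Z$, \eqref{eqG} gives $E\psi_a=\phi_a\psi_a-(x-\omega_a)VCe_a$. Using \eqref{eqG} once more,
\[
\cG(\psi_ae_b^T)=(\phi_a-\phi_b)\,\psi_ae_b^T-(x-\omega_a)\,V[C,e_ae_b^T].
\]
Take $Y=\psi_ae_b^T+\psi_be_a^T$. The matrix $V^TY=e_ae_b^T+e_be_a^T$ is symmetric, and
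\[
\langle Y,\psi_ae_b^T\rangle=1-\omega_a',\qquad \langle Y,V[C,e_ae_b^T]\rangle=\phi_a'-\phi_b' .
\]
Adding the contributions of $(a,b)$ and $(b,a)$, we find that $\langle Y,\cG(Y)\rangle$ is the left side of \eqref{eqWronski}. We conclude by \eqref{eqSecond}.
\end{proof}

\begin{lemma}[Poles]\label{lemPoles}
The matrix $M'$ has $N-n$ distinct eigenvalues. If $\nu$ is one of them, the largest eigenvalue of $\Phi(\nu)$ is simple. The corresponding function $\omega_a$ has a pole at $\nu$, and the other functions $\omega_b$ are analytic at $\nu$.
\end{lemma}

\begin{proof}
From $\cG(V)=0$ we get $V^TEV'=CB$. Set $E'=V'^TEV'$. The matrix $V'^TZEV'=B^TCB+M'E'$ is symmetric, so $M'$ and $E'$ commute. Let $\eta\in\ker K$ be the image under $V'$ of a common real unit eigenvector, with eigenvalues $\nu$ and $\theta$. With $\beta=V^TZ\eta$,
\[
(Z-\nu)\eta=V\beta,\qquad E\eta=\theta\eta+VC\beta ,
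\]
and $\beta\ne0$ by \eqref{eqNoEig}. By \eqref{eqG},
\[
V\Phi(\nu)\beta=(Z-\nu)(E\eta-VC\beta)=\theta V\beta ,
\]
so $\Phi(\nu)\beta=\theta\beta$. Again by \eqref{eqG}, for $\xi\in\RR^n$,
\[
\cG(\eta\xi^T)=\eta\xi^T(\theta-\Phi(\nu))+V[C,\beta\xi^T].
\]
As $V^T\eta=0$, \eqref{eqSecond} applies to $\eta\xi^T$ and gives $\xi^T(\theta-\Phi(\nu))\xi\ge0$. Thus $\theta$ is the largest eigenvalue of $\Phi(\nu)$.

Suppose that $\Phi(\nu)\xi=\theta\xi$. The nonnegative form \eqref{eqSecond} vanishes at $\eta\xi^T$. By the Cauchy-Schwarz inequality, $\langle VS,\cG(\eta\xi^T)\rangle=0$ for every real symmetric $S$. So $[C,\beta\xi^T]$ is antisymmetric, that is
\[
(c_i-c_j)(\beta_i\xi_j-\beta_j\xi_i)=0\quad\text{for all }i,j .
\]
Hence $\xi$ is proportional to $\beta$, and $\theta$ is simple.

If $\nu$ were a multiple eigenvalue of $M'$, two orthogonal vectors $\eta$ would have proportional vectors $\beta$. A combination of them would contradict \eqref{eqNoEig}. So $\nu$ is simple, and $\omega_b(x)-(\beta^Te_b(x))^2/(x-\nu)$ is analytic at $\nu$ for every $b$. The last assertion follows, since $\beta^Te_b(\nu)\ne0$ exactly when $\phi_b(\nu)=\theta$.
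\end{proof}

\subsection{Eigenvalue crossings}

\begin{lemma}[Crossings]\label{lemCross}
There are continuous functions $\tilde\phi_1,\dots,\tilde\phi_n$ on $\RR$ that list the eigenvalues of $\Phi(x)$ with multiplicity, such that $\tilde\phi_n$ is the largest one and $\tilde\phi_j-\tilde\phi_i$ has a real zero for all $1\le i<j\le n-1$.
\end{lemma}

\begin{proof}
For $x\notin F$, call $a$ the \textit{leading index} if $\phi_a(x)$ is the largest eigenvalue. Let $\tilde\omega_1(x)\le\dots\le\tilde\omega_{n-1}(x)$ be the values $\omega_b(x)$ at the other indices, in increasing order. By Lemma \ref{lemMono}, each $\tilde\omega_j$ is strictly decreasing on each component of $\RR\setminus F$.

We claim that at a point $x_0\in F$ the $\tilde\omega_j$ have finite one-sided limits and do not jump upwards. Let $a$ be the leading index just before $x_0$, and $b$ the leading index just after.
\begin{itemize}
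\item If $a=b$, the functions $\omega_i$, $i\ne a$, are continuous at $x_0$. When $x_0$ is an eigenvalue of $M'$, this is given by Lemma \ref{lemPoles}.
\item If $a\ne b$, the largest eigenvalue of $\Phi(x_0)$ is multiple. By Lemma \ref{lemPoles}, $x_0$ is not an eigenvalue of $M'$, so all the $\omega_i$ are analytic at $x_0$. Suppose that $\omega_b(x_0)<\omega_a(x_0)$. Then $(\phi_b-\phi_a)/(\omega_b-\omega_a)$ is analytic near $x_0$, positive before $x_0$ and negative after. But it is nondecreasing by \eqref{eqWronski}, a contradiction. Hence $\omega_a(x_0)\le\omega_b(x_0)$. At $x_0$ the list loses the value $\omega_b(x_0)$ and gains the value $\omega_a(x_0)$, so none of its ordered terms increases.
\end{itemize}
This proves the claim, and each $\tilde\omega_j$ is strictly decreasing on the whole of $\RR\setminus F$.

As $x\to\pm\infty$, we have $\Phi(x)/x\to C$ and $W(x)\to M$. The pairs $(\phi_a(x)/x,\omega_a(x))$ therefore tend to the pairs $(c_i,\mu_i)$, in some order. The leading index corresponds to $i=1$ at $-\infty$ and to $i=n$ at $+\infty$. So $\tilde\omega_j$ decreases from $\mu_{j+1}$ to $\mu_j$. In particular the $\mu_i$ are distinct, and
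\[
\mu_j<\tilde\omega_j(x)<\mu_{j+1}.
\]
The same strict inequalities hold for the one-sided limits at the points of $F$.

For $x\notin F$ and $j<n$, there is thus exactly one non-leading index $i$ with $\omega_i(x)\in(\mu_j,\mu_{j+1})$. Set $\tilde\phi_j(x)=\phi_i(x)$, and let $\tilde\phi_n(x)$ be the largest eigenvalue. Across $x_0\in F$, an index that is non-leading on both sides stays in the same interval. If the leading index changes from $a$ to $b$, then $a$ must occupy the interval left by $b$, and $\phi_a(x_0)=\phi_b(x_0)$. So the $\tilde\phi_j$ extend continuously to $\RR$.

Finally, for $j<n$, the ratio $\tilde\phi_j(x)/x$ tends to $c_{j+1}$ at $-\infty$ and to $c_j$ at $+\infty$. For $i<j<n$, the difference $\tilde\phi_j-\tilde\phi_i$ is therefore negative near $-\infty$ and positive near $+\infty$.
\end{proof}

\subsection{The characteristic curve}\label{subCurve}

Let $\chi(x,\phi)=\det(\phi-\Phi(x))$, and let $\Gamma$ be the projective plane curve of degree $n$ that it defines. We use the classical genus bound \citep[Section 8.3]{Fulton}: the genus of an irreducible plane curve of degree $n$ is at most
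\begin{equation}\label{eqGenus}
\binom{n-1}{2}-\sum_P\binom{m_P}{2},
\end{equation}
where $m_P$ is the multiplicity of the point $P$ of the curve.

\begin{lemma}[Genus]\label{lemGenus}
The curve $\Gamma$ is irreducible, it has genus zero, and its singular points are real. The largest eigenvalue of $\Phi(x)$ is simple for every real $x$.
\end{lemma}

\begin{proof}
Let $v_k^T$ be the rows of $V$, so that $L(x)=\sum_kv_kv_k^T/(x-z_k)$ and $\|v_k\|^2=\Pi_k$. Suppose that $\chi$ has a factor $\chi_1$ over $\CC$, monic in $\phi$ of degree $j$, with $0<j<n$.

For complex $x$ outside a finite set, $\ker\chi_1(x,\Phi(x))$ has dimension $j$, depends holomorphically on $x$, and is invariant under $L(x)$. Let $h(x)$ be the trace of $L(x)$ on this space. It is a sum of $j$ eigenvalues of $L(x)$. Hence $h$ extends holomorphically to every point other than the $z_k$, and $xh(x)\to j$ at infinity. Near $z_k$ the function $(x-z_k)h(x)$ is bounded. Its limit is a sum of $j$ eigenvalues of $v_kv_k^T$, that is $0$ or $\Pi_k$. By the residue theorem, $j$ is the sum of the $\Pi_k$ over a subset of $U$. This contradicts indecomposability, so $\Gamma$ is irreducible.

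Near a real $x$ we have $\chi=\prod_a(\phi-\phi_a(x))$, with analytic $\phi_a$. The multiplicity of a real point $(x,\phi)$ of $\Gamma$ is therefore the multiplicity of $\phi$ as an eigenvalue of $\Phi(x)$. So the sum of the $\binom{m_P}{2}$ over these points is the number of triples $(x,i,j)$ with $x\in\RR$, $i<j\le n$ and $\tilde\phi_i(x)=\tilde\phi_j(x)$.

By Lemma \ref{lemCross}, the triples with $j<n$ already number at least $\binom{n-1}{2}$. Since the genus is nonnegative, \eqref{eqGenus} shows that it is zero, that no triple has $j=n$, and that there is no other singular point.
\end{proof}

\begin{proposition}\label{propMax}
The maximizer $K$ is a rational kernel.
\end{proposition}

\begin{proof}
\textit{Parametrization.} The normalization of $\Gamma$ is the Riemann sphere. Complex conjugation acts on it with fixed points, so in a suitable coordinate $t$ it is $t\mapsto\bar t$. Then $x=g(t)$ and $\phi=\phi(t)$ are real rational functions.

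The curve meets the line at infinity transversally at $n$ distinct real points $P_1,\dots,P_n$, with $\phi/x=c_a$ at $P_a$. Hence $g$ has degree $n$ and has $n$ real simple poles. For $x\in\RR\setminus F$, the $n$ points of $\Gamma$ above $x$ are real and smooth, so all solutions of $g(t)=x$ are real. As $g$ is an open map, it takes no real value at a non-real point.

After a real M\"obius change of $t$, the point $P_n$ corresponds to $t=\infty$ and $g(t)=t+O(1/t)$ there. Then $g$ preserves the upper half-plane. It is therefore of the form \eqref{eqg}, where $\lambda_a$ corresponds to $P_a$.

\textit{Eigenvectors.} The spectral projection of $\Phi(g(t))$ for the eigenvalue $\phi(t)$ is the rational matrix function
\[
R(t)=\frac{\operatorname{adj}(\phi-\Phi(x))}{\partial_\phi\chi(x,\phi)},\qquad (x,\phi)=(g(t),\phi(t)).
\]
It is symmetric, of rank one and of trace one. It has no real pole, being an orthogonal projection for all but finitely many real $t$. A non-real $t$ gives a non-real point of $\Gamma$, which is smooth by Lemma \ref{lemGenus}. At such a point $dx/\partial_\phi\chi=-d\phi/\partial_x\chi$ is holomorphic. Consequently the only possible finite poles of $g'R$ are the $\lambda_a$.

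Near $P_a$ we have $\Phi(x)/x=C-\Lambda/x$. Perturbation of the simple eigenvalue $c_a$ gives $R=rr^T/(r^Tr)$, with $r=\delta_a+O(1/x)$. Moreover $g'=O(x^2)$ near each $\lambda_a$, and $g'\to1$ at infinity. This has two consequences.
\begin{itemize}
\item The function $g'R_{nn}$ has no pole and tends to $1$ at infinity. It is equal to $1$.
\item For $a<n$, the function $g'R_{an}$ has at most a simple pole at $\lambda_a$, has no other pole, and vanishes at infinity. It is equal to $\kappa_a/(\lambda_a-t)$ for a constant $\kappa_a$.
\end{itemize}
Since $R$ is symmetric of rank one, $g'R_{ab}=(g'R_{an})(g'R_{bn})$. Taking the trace gives $\kappa_a^2=b_a^2$. We choose the signs of the $b_a$ so that $b_a=\kappa_a$, and obtain $g'R=\varepsilon\varepsilon^T$. Thus $\varepsilon(t)$ is an eigenvector of $\Phi(g(t))$, with eigenvalue $\phi(t)$. For all but finitely many $t$ it is also an eigenvector of $L(g(t))$.

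\textit{Rows of $V$.} Let $x\to z_k$ through real values. Then $(x-z_k)L(x)\to v_kv_k^T$. In the limit, the orthogonal basis $\{\varepsilon(t):g(t)=z_k\}$ consists of eigenvectors of $v_kv_k^T$. One of them is proportional to $v_k$. So $v_k=u_k\varepsilon(t_k)$, with $g(t_k)=z_k$ and $u_k\ne0$. This gives the first two conditions of Definition \ref{defRat}. The $t_k$ are distinct because the $z_k$ are.

\textit{Position of the $t_k$.} By \eqref{eqLoewner}, the last coordinate of $L(g(t))\varepsilon(t)$ is
\[
\ell(t)=\sum_{k\in U}\frac{u_k^2}{t-t_k}.
\]
This is the eigenvalue of $L(g(t))$ on $\varepsilon(t)$. The eigenvalue of $W(g(t))$ on $\varepsilon(t)$ is then $g(t)-1/\ell(t)$.

The function $g$ maps $(\lambda,\infty)$ bijectively onto $\RR$. For large $t$, $\phi(t)$ is the largest eigenvalue of $\Phi(g(t))$. As this eigenvalue is always simple, the same holds for all $t>\lambda$. By Lemma \ref{lemPoles}, $\ell$ has $N-n$ distinct zeros in $(\lambda,\infty)$. In addition, if $\lambda=\lambda_a$, the orthogonality of columns $a$ and $n$ of $V$ reads $\ell(\lambda)=0$.

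Now $\ell$ is strictly decreasing between its poles and positive beyond the last one. There is therefore a pole between any two of these $N-n+1$ zeros, and another after the largest. So at least $N-n+1$ of the $t_k$ exceed $\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thMain}}

The case $N=1$ is trivial, so we assume $N\ge2$.

\medskip\noindent\textit{Step 1: projections with an indecomposable diagonal.}
Let $n\ge2$ be an integer and let $\Pi$ be indecomposable. By Propositions \ref{propMax} and \ref{propRat},
\[
\sum_ac_a\mu_a(K)\le\sum_ac_a\mu_a(\Kopt)
\]
for every projection $K\in\Theta$ and all $c_1<\dots<c_n$. Letting $c$ tend to $(0,\dots,0,1,\dots,1)$ gives $\mu(K)\prec\mu(\Kopt)$.

\medskip\noindent\textit{Step 2: for any $\Pi$, some $K^\circ\in\Theta$ satisfies $\mu(K)\prec\mu(K^\circ)$ for all $K\in\Theta$.}
We add $N$ fictitious units. Choose vectors $\Pi^m\to\Pi$ in $(0,1)^N$ whose coordinates are not all equal, and for which no nonempty subset of $U$ has an integer sum. The vectors $\Pi'\prec1-\Pi^m$ form a polytope of dimension $N-1$ in $(0,1)^N$. On this polytope, the sum of the coordinates over a nonempty proper subset is not constant. By avoiding finitely many hyperplanes, we can choose $\Pi'^m$ in it such that $(\Pi^m,\Pi'^m)$ is indecomposable. This vector has length $2N$ and sum $N$. Choose also $z'^m\to0$ such that $(z,z'^m)$ has distinct positive coordinates.

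Let $Q^m$ be the projection given by Algorithm \ref{algo} for these data. Along a subsequence, $Q^m$ converges. The upper left $N\times N$ block $K^\circ$ of the limit belongs to $\Theta$.

Now let $K\in\Theta$. Set $\epsilon_m=\|\Pi^m-\Pi\|^{1/2}$ and
\[
K^m=(1-\epsilon_m)K+D_{\Pi^m-(1-\epsilon_m)\Pi}.
\]
For large $m$, the entries of the last diagonal matrix lie in $[0,\epsilon_m]$. So $0\le K^m\le1$, the diagonal of $K^m$ is $\Pi^m$, and $K^m\to K$. The standard dilation
\[
\begin{pmatrix}K^m&\big(K^m-(K^m)^2\big)^{1/2}\\ \big(K^m-(K^m)^2\big)^{1/2}&1-K^m\end{pmatrix}
\]
is a projection. By the Schur-Horn theorem, a unitary change of the last $N$ coordinates turns it into a projection $P^m$ of diagonal $(\Pi^m,\Pi'^m)$, with the same upper left block.

By Step 1, $\mu(P^m)\prec\mu(Q^m)$, where the spectra refer to the variable $(z,z'^m)$. Since $z'^m\to0$, these spectra converge to $\mu(K)$ and $\mu(K^\circ)$, each completed by $N$ zeros. Hence $\mu(K)\prec\mu(K^\circ)$.

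\medskip\noindent\textit{Step 3: conclusion.}
Let $K$ minimize the variance over $\Theta$. By Step 2 and \eqref{eqVar}, $K$ has the same spectrum as $K^\circ$. In particular $\mu_{\max}(K)=\bar\mu$. By Proposition \ref{propSDP}, $K$ is equivalent to $K_1\oplus K'$. The variance is additive over blocks, so $K'$ minimizes it on $U\setminus U_1$. By induction on $N$, $K$ is equivalent to $\Kopt$. This proves point 3.

The kernel $K^\circ$ is itself a minimizer, so $\mu(K)\prec\mu(\Kopt)$ for all $K\in\Theta$. By Proposition \ref{propReal}, the spectrum of a strongly Rayleigh design with inclusion probabilities $\Pi$ is that of an element of $\Theta$. Together with \eqref{eqVar}, this proves point 2. \hfill$\Box$

\section{Additional properties and examples}\label{secEx}

\subsection{Properties of the optimal design}

\begin{corollary}[Generic inclusion probabilities]\label{corGeneric}
Let $n$ be an integer with $2\le n\le N-2$, and let $\Pi$ be indecomposable.
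\begin{enumerate}
\item $\Kopt$ is of the form \eqref{eqClosed}.
\item Every sample of size $n$ has positive probability under $DSD(\Kopt)$. In particular all the $\pi_{kl}$ are positive.
\item For every ordering of the population, $\var_{DSD(\Kopt)}(\hat t)<\var_{DSD(P^\Pi)}(\hat t)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Point 1 follows from Propositions \ref{propMax} and \ref{propRat}, the signs being absorbed in the $u_k$. Point 2 follows from Proposition \ref{propSDP}, since $U_1=U$. The formulas defining $P^\Pi$ \citep[Section 5.2]{LM} give
\[
(P^\Pi_{12})^2=\min\{\Pi_1\Pi_2,(1-\Pi_1)(1-\Pi_2)\}.
\]
So the first two units are never both selected, or never both left out. In either case some sample of size $n$ has probability zero. Hence $P^\Pi$ is not equivalent to $\Kopt$, and point 3 follows from Theorem \ref{thMain}.
\end{proof}

By point 2, the usual Horvitz-Thompson estimator of the variance is unbiased under the optimal design, for every variable of interest.

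\begin{corollary}[Stratification]
Let $n$ be an integer and $z_1<\dots<z_N$. If $\Pi_1+\dots+\Pi_j$ is an integer for some $1\le j<N$, then $\Kopt$ is the direct sum of optimal kernels for $\{1,\dots,j\}$ and $\{j+1,\dots,N\}$.
\end{corollary}

\begin{proof}
Let $r=\sum_{k>j}\Pi_k$. The sum of the $r$ largest terms of $\mu(\Kopt)$ equals $\tr(ZP)$ for a projection $P\le\Kopt$ of rank $r$. Since $0\le P_{kk}\le\Pi_k$ and $\sum_kP_{kk}=r$, we have $\tr(ZP)\le\sum_{k>j}\Pi_kz_k$, with equality only if $P_{kk}=\Pi_k1_{\{k>j\}}$. A projection of $\Theta$ that is block diagonal for the two strata attains this bound, so equality holds by Theorem \ref{thMain}. The positive semidefinite matrices $P$ and $\Kopt-P$ are then supported by the two strata. Each block is optimal because the variance is additive.
\end{proof}

For $\Pi_k=n/N$, the optimal design thus has $\gcd(n,N)$ strata of consecutive units, all of the same size. Within each stratum, every sample of the right size has positive probability.

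\begin{corollary}[Ties and signs]\label{corTies}
Let $n$ be an integer and let $z\in\RR^N$ be arbitrary. Choose a constant $c$ and vectors $z^m\to z+c$ with distinct positive coordinates. Every limit point of $K^{\Pi,z^m}$ is a real projection of diagonal $\Pi$. Its design minimizes $\var(\hat t)$ among the fixed size strongly Rayleigh designs with inclusion probabilities $\Pi$. If $z\ge0$ and $c=0$, the same holds among designs of fixed or random size.
\end{corollary}

\begin{proof}
Pass to the limit in the variance inequality of Theorem \ref{thMain}. Under a fixed size design, adding a constant to $z$ does not change the variance.
\end{proof}

\subsection{Comparison with $P^\Pi$}

\begin{example}[An explicit optimal kernel]\label{exFive}
Let $\Pi=\frac1{17}(5,5,14,5,5)$ and $z=(1,8,17,26,33)$, so that $n=2$. Take $g(t)=t+36/(17-t)$ and $(t_k)=(19,20,11,29,35)$. Then $g(t_k)=z_k$, four of the $t_k$ exceed $17$, and
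\[
V^T=\frac1{\sqrt{34}}\begin{pmatrix}-3&-2\sqrt2&\sqrt{14}&-\sqrt2&-1\\ 1&\sqrt2&\sqrt{14}&2\sqrt2&3\end{pmatrix}
\]
has orthonormal rows. By Proposition \ref{propRat}, $\Kopt=VV^T$. The minimal variance is $40728/289\approx140.9$. The variance under $DSD(P^\Pi)$ is $82705/578\approx143.1$.
\end{example}

The gain is small here, but it can come arbitrarily close to a factor of three, even when the population is sorted by $z$.

\begin{example}[A factor of three]
Let $0<\alpha<1/2$ and let $n\ge2$ be an integer. The population consists of consecutive groups $G_0,\dots,G_n$. Their inclusion probabilities are $(\alpha)$ for $G_0$, $(\alpha,1-\alpha)$ for each of $G_1,\dots,G_{n-1}$, and $(1-\alpha)$ for $G_n$. Let $z=i+1$ on $G_i$.

Set $\rho=(1-2\alpha)/(2-2\alpha)$, $q_0=q_n=1$, and $q_i=1-\rho$ for $0<i<n$. The formulas defining $P^\Pi$ give, for $i<j$,
\[
\sum_{k\in G_i,\ l\in G_j}(P^\Pi_{kl})^2=\alpha(1-\alpha)\,q_iq_j\,\rho^{\,j-i-1}.
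\]
We have $\hat t=n+\sum_{i=1}^nN_i$, where $N_i$ is the number of sampled units in $G_i\cup\dots\cup G_n$. Since the size is fixed, the covariance of $N_i$ and $N_j$, for $i\le j$, is the sum of the $(P^\Pi_{kl})^2$ over $k\in G_0\cup\dots\cup G_{i-1}$ and $l\in G_j\cup\dots\cup G_n$. This sum is $\alpha(1-\alpha)\rho^{\,j-i}$. Therefore
\[
\var_{DSD(P^\Pi)}(\hat t)=\alpha(1-\alpha)\sum_{i,j=1}^n\rho^{|i-j|}.
\]
Now pair the unit of probability $\alpha$ in $G_{i-1}$ with the unit of probability $1-\alpha$ in $G_i$, and draw one unit from each pair independently. This design is determinantal, and its variance is $n\alpha(1-\alpha)$. The ratio of the two variances tends to $(1+\rho)/(1-\rho)=3-4\alpha$ as $n\to\infty$.

The ties can be broken, in the given order, by an arbitrarily small perturbation. There are thus strictly increasing variables $z$ for which the variance under $DSD(P^\Pi)$ exceeds the variance under $DSD(\Kopt)$ by any prescribed factor smaller than $3$.
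\end{example}

Finally, in Theorem \ref{thMain} the strong Rayleigh property cannot be weakened to the Sen-Yates-Grundy conditions $\pi_{kl}\le\Pi_k\Pi_l$.

\begin{example}[Sen-Yates-Grundy designs]
With the data of Example \ref{exFive}, consider the design of size $2$ given by
\[
\pi_{13}=\pi_{35}=\tfrac{49}{289},\qquad\pi_{23}=\pi_{34}=\tfrac{70}{289},\qquad\pi_{14}=\pi_{25}=\tfrac{15}{289},\qquad\pi_{15}=\tfrac{21}{289},
\]
the other pairs having probability zero. It has inclusion probabilities $\Pi$ and satisfies the Sen-Yates-Grundy conditions. Its variance is $37898/289$, which is less than $40728/289$.
\end{example}

\end{document}
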